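# The index of invariance of a rational function of commuting matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The index of invariance of a subspace $\mathcal S\subseteq\mathbb F^n$ ($\mathbb F=\mathbb R$ or $\mathbb C$) with respect to a matrix $A$ is $\operatorname{Ind}_A(\mathcal S)=\dim(\mathcal S+A\mathcal S)-\dim\mathcal S$. Rules proved by Cambier and Sarkar bound the index of a rational expression by counting the occurrences of each matrix in it. We determine the exact worst case for commuting matrices $A_1,\dots,A_d$. For every rational function $f$ defined at this tuple,
$$\operatorname{Ind}_{f(A_1,\dots,A_d)}(\mathcal S)\le\sum_i\deg_i(f)\operatorname{Ind}_{A_i}(\mathcal S),$$
where $\deg_i$ is the degree in the $i$th variable. Equality is attained for every $f$ and all prescribed indices. For polynomials of given partial degrees, a single block decomposition exhibits the bound for all of them at once. We apply these results to least squares problems with many parameters and to low-rank updates of commuting tuples. The proof also shows that, if $f$ is regular at the origin, many copies of $f$ have a joint Givone–Roesser realization whose order per copy is arbitrarily close to $(\deg_1f,\dots,\deg_df)$.

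## 1. Introduction

For an invertible Hermitian matrix $A$ and a subspace $\mathcal S$, Cambier and Sarkar [4] studied the vectors
$$x_{b,\omega}=\operatorname*{arg\,min}_{x\in\mathcal S}\|(A+\omega I)^{-1/2}(b-Ax)\|_2,\qquad\omega>-\lambda_{\min}(A).\tag{1.1}$$
They proved that all differences $x_{b,\omega}-x_{b,\mu}$ lie in one subspace of dimension $\operatorname{Ind}_A(\mathcal S)$. A Krylov subspace has index at most one, so this explains the collinearity of the LSMB iterates found by Hallman and Gu [9]. They also established the following rules [4, §2.3], where we omit $\mathcal S$:
$$\operatorname{Ind}_{A+B},\ \operatorname{Ind}_{AB}\le\operatorname{Ind}_A+\operatorname{Ind}_B,\qquad\operatorname{Ind}_{A+\omega I}=\operatorname{Ind}_{A^{-1}}=\operatorname{Ind}_A.\tag{1.2}$$

By (1.2), a rational expression in which $A_i$ occurs $\nu_i$ times has index at most $\sum_i\nu_i\operatorname{Ind}_{A_i}$. If the matrices commute, the value of the expression depends only on the rational function $f$ that it represents. We ask how large the index of $f(A_1,\dots,A_d)$ can really be. A polynomial of degree one in each of $d$ variables has $2^d$ coefficients, and typically every formula for it is exponentially long. We show that its index is nevertheless at most $\sum_i\operatorname{Ind}_{A_i}$, as though each matrix occurred once.

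The one-variable bound is familiar in the form of low-rank updates. Bernstein and Van Loan [3] showed that a rank-one change of $A$ changes $f(A)$ by a matrix of rank at most $\deg f$. Beckermann, Cortinovis, Kressner and Schweitzer [2, Theorem 3.3] treat updates of any rank. In two variables the polynomial case is elementary (Section 2.2), and rational inner functions have realizations whose orders equal their degrees [11]. In three or more variables, realizations are in general far too large to give our bound (Section 5.3), and we have not found the bound in the literature.

Nearby work answers different questions. Nazarov and Peller [13] estimate norms, rather than ranks, for functions of perturbed commuting self-adjoint tuples. In operator theory the index is the defect of an almost invariant subspace [16]. Kazhdan and Polishchuk [10] and Polishchuk and Ryan [15] assume a bound on it for every element of a group and find an invariant subspace nearby. We assume bounds only for the generators.

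### 1.1. Contributions

(i) We bound the index of a rational function of commuting matrices by its partial degrees (Section 3). The proof takes matrix roots with the classical linearization of forms by generalized Clifford algebras [1, 5].

(ii) We find one pair of subspaces $\mathcal S_-\subseteq\mathcal S\subseteq\mathcal S_+$ that exhibits the bound for all polynomials of given partial degrees. A version for total degree holds for any space of matrices that contains $I$ and is closed under commutators. This part adapts Petridis's proof [14] of Plünnecke's inequality, of which Lecouvey [12] gave earlier linear analogues.

(iii) We show that both bounds are attained and that the first fails for general noncommuting matrices (Section 4).

(iv) We give applications to least squares, low-rank updates and state-space realizations (Section 5).

### 1.2. The main result

Write a rational function as $f=g/h$, with $g,h\in\mathbb F[z_1,\dots,z_d]$ coprime. Let $\deg_if$ be the larger of the degrees of $g$ and $h$ in $z_i$. We say that $f(\mathbf A)=h(\mathbf A)^{-1}g(\mathbf A)$ is *defined* when $h(\mathbf A)$ is invertible. For $m\in\mathbb Z_{\ge0}^d$, let $\mathcal P_m$ be the space of polynomials of degree at most $m_i$ in each $z_i$.

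**Theorem 1.1.** *Let $\mathbf A=(A_1,\dots,A_d)$ be pairwise commuting matrices in $\mathbb F^{n\times n}$, let $\mathcal S\subseteq\mathbb F^n$ be a subspace, and put $q_i=\operatorname{Ind}_{A_i}(\mathcal S)$.*

*(i) For every rational function $f$ such that $f(\mathbf A)$ is defined,*
$$\operatorname{Ind}_{f(\mathbf A)}(\mathcal S)\le\sum_{i=1}^d\deg_i(f)\,q_i.$$

*(ii) For every $m\in\mathbb Z_{\ge0}^d$ there are subspaces $\mathcal S_-\subseteq\mathcal S\subseteq\mathcal S_+$ such that*
$$g(\mathbf A)\mathcal S_-\subseteq\mathcal S_+\ \text{ for all }g\in\mathcal P_m,\qquad\dim\mathcal S_+-\dim\mathcal S_-\le\sum_{i=1}^dm_iq_i.$$

The matrices need not be Hermitian or diagonalizable.

### 1.3. Outline of the paper

Section 2 fixes notation and collects elementary facts. Section 3 proves Theorem 1.1, and Section 4 shows that it is sharp. The applications are in Section 5, and Section 6 lists questions that remain. Appendix A proves the classical matrix identity that we use.

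## 2. Preliminaries

### 2.1. Definitions and notation

Let $\mathcal M$ be a linear space of $n\times n$ matrices. We write $\mathcal M\mathcal S$ for the span of the vectors $Mx$ with $M\in\mathcal M$ and $x\in\mathcal S$. The span of the products of $N$ elements of $\mathcal M$ is $\mathcal M^N$, and $\mathcal M^0=\mathbb FI$. For a commuting tuple we put $\mathbf A^\beta=\prod_iA_i^{\beta_i}$ and $\mathcal P_m(\mathbf A)=\{g(\mathbf A):g\in\mathcal P_m\}$. The all-ones vector is $\mathbf 1$.

**Definition 2.1.** The *joint index* and the *separation index* of $\mathcal S$ with respect to $\mathcal M$ are
$$\operatorname{Ind}_{\mathcal M}(\mathcal S)=\dim(\mathcal S+\mathcal M\mathcal S)-\dim\mathcal S,$$
$$\operatorname{Sep}_{\mathcal M}(\mathcal S)=\min\{\dim\mathcal S_+-\dim\mathcal S_-\ :\ \mathcal S_-\subseteq\mathcal S\subseteq\mathcal S_+,\ \mathcal M\mathcal S_-\subseteq\mathcal S_+\}.$$

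Both are nondecreasing in $\mathcal M$. The second is the noncommutative rank [6] of the induced space of maps $\mathcal S\to\mathbb F^n/\mathcal S$, although we will not need that fact.

### 2.2. Problem statement

Given $f$ and $q_1,\dots,q_d$, we seek the largest value of $\operatorname{Ind}_{f(\mathbf A)}(\mathcal S)$ over all commuting tuples and subspaces with $\operatorname{Ind}_{A_i}(\mathcal S)=q_i$. We ask the same about $\operatorname{Sep}_{\mathcal P_m(\mathbf A)}(\mathcal S)$.

The two-variable case shows where the difficulty lies. There one can take
$$\mathcal S_-=\{x:A_1^jx\in\mathcal S\text{ for }0\le j\le m_1\},\qquad\mathcal S_+=\mathcal S+A_2\mathcal S+\dots+A_2^{m_2}\mathcal S.$$
Each successive condition in $\mathcal S_-$ removes at most $q_1$ dimensions, and each successive summand in $\mathcal S_+$ adds at most $q_2$. With a third matrix, one must shrink twice or enlarge twice. The first operation can then multiply the remaining indices by $m_i+1$, so products of degrees appear. The task is to avoid these products.

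### 2.3. Properties of the index of invariance

**Lemma 2.2.** *Let $\mathcal M$ be a linear space of matrices and $\mathcal S$ a subspace.*

*(i) For every matrix $R$ and every $N\ge1$, $\operatorname{Ind}_{R^N}(\mathcal S)\le N\operatorname{Ind}_R(\mathcal S)$.*

*(ii) If $G,H\in\mathcal M$ and $H$ is invertible, then $\operatorname{Ind}_{H^{-1}G}(\mathcal S)\le\operatorname{Ind}_{\mathcal M}(\mathcal S)$.*

*(iii) If $M\in\mathcal M$, then $\operatorname{Ind}_M(\mathcal S)\le\operatorname{Sep}_{\mathcal M}(\mathcal S)$.*

*(iv) The index is additive over direct sums. Moreover, $\operatorname{Sep}_{I_t\otimes\mathcal M}(\mathbb F^t\otimes\mathcal S)=t\operatorname{Sep}_{\mathcal M}(\mathcal S)$.*

*Proof.* (i) This follows from the product rule in (1.2). That rule holds because $\mathcal S+AB\mathcal S\subseteq\mathcal S+A(\mathcal S+B\mathcal S)$, and the latter space has dimension at most $\dim(\mathcal S+A\mathcal S)+\operatorname{Ind}_B(\mathcal S)$.

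(ii) We have $\dim(\mathcal S+H^{-1}G\mathcal S)=\dim(H\mathcal S+G\mathcal S)\le\dim(\mathcal S+\mathcal M\mathcal S)$.

(iii) For a pair $\mathcal S_\pm$ as in Definition 2.1,
$$\dim(\mathcal S+M\mathcal S)\le\dim(\mathcal S_++M\mathcal S)\le\dim\mathcal S_++\dim\mathcal S-\dim\mathcal S_-.$$

(iv) Additivity is immediate, as is the inequality $\le$ for $\operatorname{Sep}$. For a subspace $U\subseteq(\mathbb F^n)^t$, let $U^{(j)}$ be the set of $j$th components of those vectors of $U$ whose later components vanish. Then $\dim U=\sum_j\dim U^{(j)}$. Suppose that $U_-\subseteq\mathbb F^t\otimes\mathcal S\subseteq U_+$ and $(I_t\otimes\mathcal M)U_-\subseteq U_+$. For each $j$ we then have $U_-^{(j)}\subseteq\mathcal S\subseteq U_+^{(j)}$ and $\mathcal MU_-^{(j)}\subseteq U_+^{(j)}$. Summing over $j$ gives $\dim U_+-\dim U_-\ge t\operatorname{Sep}_{\mathcal M}(\mathcal S)$. ∎

## 3. Proof of the main result

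We first prove two bounds that are linear in the total degree, one for each part of Theorem 1.1. We then apply them to $N$th roots of the $A_i$, with $N$ large.

### 3.1. Quotients of bounded total degree

**Proposition 3.1.** *Let $\mathcal M$ be a linear space of pairwise commuting matrices, and let $N\ge1$. If $G,H\in\mathcal M^N$ and $H$ is invertible, then*
$$\operatorname{Ind}_{H^{-1}G}(\mathcal S)\le N\operatorname{Ind}_{\mathcal M}(\mathcal S).$$

*Proof.* Complexification changes none of the dimensions, so we may assume $\mathbb F=\mathbb C$. Commuting matrices satisfy the polarization identity
$$N!\,M_1\cdots M_N=\sum_{J\subseteq\{1,\dots,N\}}(-1)^{N-|J|}\Big(\sum_{j\in J}M_j\Big)^N.$$
Since complex scalars have $N$th roots, we can write $G=\sum_{j=1}^rG_j^N$ and $H=\sum_{j=1}^rH_j^N$ with $G_j,H_j\in\mathcal M$. Lemma A.1 provides $\Gamma_1,\dots,\Gamma_r\in\mathbb C^{t\times t}$ such that
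$$\Big(\sum_jy_j\Gamma_j\Big)^N=\Big(\sum_jy_j^N\Big)I_t\tag{3.1}$$
for commuting indeterminates $y_j$. Define
$$\widehat G=\sum_j\Gamma_j\otimes I_t\otimes G_j,\qquad\widehat H=\sum_jI_t\otimes\Gamma_j\otimes H_j.\tag{3.2}$$
Substituting the commuting matrices $G_j$, or $H_j$, into (3.1) gives $\widehat G^N=I_{t^2}\otimes G$ and $\widehat H^N=I_{t^2}\otimes H$. In particular, $\widehat H$ is invertible. Also
$$\widehat G\widehat H=\sum_{j,k}\Gamma_j\otimes\Gamma_k\otimes G_jH_k=\widehat H\widehat G.$$
Hence $I_{t^2}\otimes H^{-1}G=(\widehat H^{-1}\widehat G)^N$.

Put $\widehat{\mathcal S}=\mathbb C^{t^2}\otimes\mathcal S$. Both matrices in (3.2) belong to $\mathbb C^{t^2\times t^2}\otimes\mathcal M$, and the joint index of $\widehat{\mathcal S}$ for this space is $t^2\operatorname{Ind}_{\mathcal M}(\mathcal S)$. Parts (iv), (i) and (ii) of Lemma 2.2 now give
$$t^2\operatorname{Ind}_{H^{-1}G}(\mathcal S)\le N\operatorname{Ind}_{\widehat H^{-1}\widehat G}(\widehat{\mathcal S})\le Nt^2\operatorname{Ind}_{\mathcal M}(\mathcal S).\qquad∎$$

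### 3.2. Separation for bounded total degree

The next two results need less than commutativity. We call $\mathcal M$ *closed under commutators* if $MM'-M'M\in\mathcal M$ for all $M,M'\in\mathcal M$. The lemma is a relative, linear form of the argument in [14].

**Lemma 3.2.** *Let $\mathcal M$ be a linear space of matrices that contains $I$ and is closed under commutators. Let $X,T$ be subspaces such that*
$$\dim(\mathcal MX+T)-\dim(\mathcal MX'+T)\le\dim X-\dim X'\tag{3.3}$$
*for every subspace $X'\subseteq X$. Then the sequence*
$$a_j=\dim(\mathcal M^{j+1}X+\mathcal M^jT)-\dim(\mathcal M^jT),\qquad j\ge0,$$
*is nonincreasing.*

*Proof.* Fix $j\ge1$. Choose a basis $C_1,\dots,C_r$ of $\mathcal M^j$ such that each of $\mathcal M^0\subseteq\dots\subseteq\mathcal M^j$ is spanned by an initial segment. Put
$$E_0=\mathcal M^{j-1}T,\qquad E_i=E_{i-1}+C_iX,\qquad X_i=\{x\in X:C_ix\in E_{i-1}\}.$$
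Then $\dim E_i-\dim E_{i-1}=\dim X-\dim X_i$, and
$$a_{j-1}=\dim E_r-\dim E_0,\qquad a_j=\dim\mathcal ME_r-\dim\mathcal ME_0.$$

We claim that $(MC_i-C_iM)X\subseteq\mathcal ME_{i-1}$ for all $M\in\mathcal M$. Let $l$ be least with $C_i\in\mathcal M^l$. If $l=0$, the commutator vanishes. Otherwise the Leibniz rule places it in $\mathcal M^l$. Our choice of basis gives $\mathcal M^{l-1}X\subseteq E_{i-1}$, so $\mathcal M^lX\subseteq\mathcal ME_{i-1}$. This proves the claim.

We also have $C_iT\subseteq\mathcal M^jT\subseteq\mathcal ME_{i-1}$. Together with the claim, this shows that every subspace $X'\subseteq X$ satisfies
$$\mathcal ME_{i-1}+\mathcal MC_iX'=\mathcal ME_{i-1}+C_i(\mathcal MX'+T).$$
The left side equals $\mathcal ME_i$ when $X'=X$, and it equals $\mathcal ME_{i-1}$ when $X'=X_i$. Comparing the corresponding right sides and using (3.3), we get
$$\begin{aligned}\dim\mathcal ME_i-\dim\mathcal ME_{i-1}&\le\dim(\mathcal MX+T)-\dim(\mathcal MX_i+T)\\&\le\dim X-\dim X_i=\dim E_i-\dim E_{i-1}.\end{aligned}$$
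Summing over $i$ gives $a_j\le a_{j-1}$. ∎

**Proposition 3.3.** *Let $\mathcal M$ be a linear space of matrices that contains $I$ and is closed under commutators. For every subspace $\mathcal S$ and every $N\ge1$,*
$$\operatorname{Sep}_{\mathcal M^N}(\mathcal S)\le N\operatorname{Ind}_{\mathcal M}(\mathcal S).$$

*Proof.* Put $q=\operatorname{Ind}_{\mathcal M}(\mathcal S)$ and $X_0=Y_0=\mathcal S$. Given $X_k$ and $Y_k$, let $X_{k+1}$ minimize
$$\psi_k(X)=\dim(\mathcal MX+X_k)-\dim X$$
over all subspaces $X\subseteq\mathcal S$, and put $Y_{k+1}=Y_k+\mathcal M^{k+1}X_{k+1}$. For every $k$ we then have $X_k\subseteq\mathcal S\subseteq Y_k$ and $\mathcal M^kX_k\subseteq Y_k$.

By minimality, (3.3) holds with $X=X_{k+1}$ and $T=X_k$. Minimality also gives $\psi_k(X_{k+1})\le\psi_k(\mathcal S)=q$. Using $\mathcal M^kX_k\subseteq Y_k$, and then the inequality $a_k\le a_0$ of Lemma 3.2, we obtain
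$$\begin{aligned}\dim Y_{k+1}-\dim Y_k&\le\dim(\mathcal M^{k+1}X_{k+1}+\mathcal M^kX_k)-\dim(\mathcal M^kX_k)\\&\le\dim(\mathcal MX_{k+1}+X_k)-\dim X_k\\&\le q+\dim X_{k+1}-\dim X_k.\end{aligned}$$
Thus $\dim Y_k-\dim X_k$ starts at zero and grows by at most $q$ per step. The pair $X_N,Y_N$ proves the bound. ∎

### 3.3. From total degree to partial degrees

The joint index for $\mathcal P_m(\mathbf A)$ can be large because of monomials that involve several variables. After we adjoin $N$th roots, the contribution of these monomials is of lower order in $N$.

**Lemma 3.4.** *Assume the setting of Theorem 1.1. Fix $m\in\mathbb Z_{\ge0}^d$, and put $\Delta=\sum_im_iq_i$ and $c=n\sum_{i<j}m_im_j$. For every $N\ge\max(1,m_1,\dots,m_d)$ there is a commuting tuple $\mathbf Z$ on $\mathbb F^{N^d}\otimes\mathbb F^n$ such that $Z_i^N=I\otimes A_i$ and*
$$\operatorname{Ind}_{\mathcal P_m(\mathbf Z)}(\mathbb F^{N^d}\otimes\mathcal S)\le N^{d-1}\Delta+N^{d-2}c.$$

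*Proof.* Index the standard basis of $\mathbb F^{N^d}$ by $\Lambda=\{0,\dots,N-1\}^d$. For $\alpha\in\Lambda$ and $\beta\in\mathbb Z_{\ge0}^d$, write $\alpha+\beta=\gamma+N\kappa$ with $\gamma\in\Lambda$, and define
$$\mathbf Z^\beta(e_\alpha\otimes x)=e_\gamma\otimes\mathbf A^\kappa x.\tag{3.4}$$
Since the $A_i$ commute, $\mathbf Z^\beta\mathbf Z^{\beta'}=\mathbf Z^{\beta+\beta'}$. So these operators are the monomials in a commuting tuple $\mathbf Z$, and $Z_i^N=I\otimes A_i$.

Suppose that $\beta_i\le m_i$ for all $i$. Then each $\kappa_i$ is $0$ or $1$, and $\kappa_i=1$ forces $\gamma_i<m_i$. Put $J(\gamma)=\{i:\gamma_i<m_i\}$. It follows that
$$\mathcal P_m(\mathbf Z)(\mathbb F^{N^d}\otimes\mathcal S)\subseteq\bigoplus_{\gamma\in\Lambda}e_\gamma\otimes\mathcal S_\gamma,\qquad\mathcal S_\gamma=\sum_{J\subseteq J(\gamma)}\Big(\prod_{i\in J}A_i\Big)\mathcal S\supseteq\mathcal S.$$
The codimension of $\mathcal S$ in $\mathcal S_\gamma$ is $0$ if $J(\gamma)$ is empty, is $q_i$ if $J(\gamma)=\{i\}$, and is always at most $n$. At most $m_iN^{d-1}$ indices $\gamma$ have $J(\gamma)=\{i\}$. At most $N^{d-2}\sum_{i<j}m_im_j$ have $|J(\gamma)|\ge2$. Adding these contributions proves the bound. ∎

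*Proof of Theorem 1.1.* Fix $m$, taking $m_i=\deg_if$ for part (i). Choose $N>\max(c,m_1,\dots,m_d)$, and let $\mathbf Z$ be given by Lemma 3.4. Put $\mathcal M=\mathcal P_m(\mathbf Z)$ and $\widetilde{\mathcal S}=\mathbb F^{N^d}\otimes\mathcal S$. The space $\mathcal M$ is commutative and contains $I$. Since $I\otimes\mathbf A^\beta=(\mathbf Z^\beta)^N$, we have
$$I\otimes\mathcal P_m(\mathbf A)\subseteq\mathcal M^N.$$

Let $s$ denote $\operatorname{Ind}_{f(\mathbf A)}(\mathcal S)$ in part (i), and $\operatorname{Sep}_{\mathcal P_m(\mathbf A)}(\mathcal S)$ in part (ii). For (i), apply Proposition 3.1 with $G=I\otimes g(\mathbf A)$ and $H=I\otimes h(\mathbf A)$. For (ii), apply Proposition 3.3. In either case, Lemma 2.2(iv) and Lemma 3.4 give
$$N^ds\le N\operatorname{Ind}_{\mathcal M}(\widetilde{\mathcal S})\le N^d\Delta+N^{d-1}c.$$
Hence $s\le\Delta+c/N<\Delta+1$. Both $s$ and $\Delta$ are integers, so $s\le\Delta$. ∎

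Part (ii) extends the tridiagonal block decomposition of [4] from one matrix to the whole space $\mathcal P_m(\mathbf A)$.

**Corollary 3.5.** *Suppose in addition that the $A_i$ are Hermitian. There is a unitary matrix $[V\ V'\ V'']$ with $\operatorname{Im}V\subseteq\mathcal S\subseteq\operatorname{Im}[V\ V']$, where $V'$ has at most $\sum_im_iq_i$ columns, that brings every $g(\mathbf A)$ with $g\in\mathcal P_m$ to block tridiagonal form.*

*Proof.* Take $\operatorname{Im}V=\mathcal S_-$ and $\operatorname{Im}[V\ V']=\mathcal S_+$, allowing empty blocks. Then $V''^*g(\mathbf A)V=0$. The opposite corner also vanishes, because $\mathcal P_m(\mathbf A)$ is closed under adjoints. ∎

**Remark.** Theorem 1.1(ii) has a combinatorial relative. Goldreich et al. [8] bound the distance of a Boolean function from monotonicity by the number of edges of the cube on which monotonicity fails. There too, violations in single coordinate directions control violations in all directions.

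## 4. Tightness of bounds

**Theorem 4.1.** *Let $f$ be a rational function in $d$ variables, and let $q_1,\dots,q_d\ge0$ be integers. There are diagonal positive definite matrices $A_1,\dots,A_d$ and a subspace $\mathcal S$ such that $f(\mathbf A)$ is defined, $\operatorname{Ind}_{A_i}(\mathcal S)=q_i$ for all $i$, and*
$$\operatorname{Ind}_{f(\mathbf A)}(\mathcal S)=\sum_i\deg_i(f)\,q_i.$$
*The bound in Theorem 1.1(ii) is likewise attained for all $m$ and $q_1,\dots,q_d$.*

*Proof.* If all $q_i$ vanish, use $1\times1$ matrices. By additivity over direct sums, it remains to treat the case where $q_i=1$ for one $i$ and the other $q_j$ vanish.

Write $f=g/h$ in lowest terms, put $k=\deg_if$, and let $z'$ denote the other variables. By Gauss's lemma, $g$ and $h$ are coprime in $\mathbb F(z')[z_i]$. Hence some nonzero polynomial $w(z')$ lies in the ideal they generate. Choose a point $a$ with positive coordinates at which neither $w$ nor any nonzero coefficient of $g$ or $h$, as polynomials in $z_i$, vanishes. Setting $z'=a$ gives coprime univariate polynomials $g_a$ and $h_a\ne0$, the larger of whose degrees is $k$.

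Let $n=2k+2$. Let $A_i$ be diagonal with $n$ distinct positive entries that are not roots of $h_a$, and put $A_j=a_jI$ for $j\ne i$. Take the Krylov subspace
$$\mathcal S=\{u(A_i)\mathbf 1:\deg u\le k\}.$$
The map $u\mapsto u(A_i)\mathbf 1$ is injective on polynomials of degree less than $n$. So $\dim\mathcal S=k+1$ and $\operatorname{Ind}_{A_i}(\mathcal S)=1$, while the other indices vanish.

By coprimality, the map $(u,v)\mapsto h_au+g_av$ on pairs of degree at most $k$ has a one-dimensional kernel, spanned by $(g_a,-h_a)$. Its values have degree less than $n$. Therefore
$$\dim(\mathcal S+f(\mathbf A)\mathcal S)=\dim\big(h(\mathbf A)\mathcal S+g(\mathbf A)\mathcal S\big)=2k+1,$$
and the index is $k$.

For the last assertion, take $f=\prod_iz_i^{m_i}$ and use Lemma 2.2(iii). ∎

**Example 4.2 (commutativity cannot be dropped).** Index coordinates by $\varepsilon\in\{\pm1\}^k$. Put $D_i=\operatorname{diag}(\varepsilon_i)$ and $D_J=\prod_{i\in J}D_i$. The $2^k$ vectors $D_J\mathbf 1$ are orthogonal, so $\sum_JD_J\mathbf 1\mathbf 1^*D_J=2^kI$. Let
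$$A_i=\begin{bmatrix}D_i&0\\0&D_i\end{bmatrix},\qquad B=\begin{bmatrix}0&\mathbf 1\mathbf 1^*\\\mathbf 1\mathbf 1^*&0\end{bmatrix},$$
and let $\mathcal S$ be the first summand. Each $A_i$ has index $0$, and $B$ has index $1$. With $A_J=\prod_{i\in J}A_i$, the polynomial $\sum_JA_JBA_J$ has degree one in $B$, yet its index is $2^k$.

**Example 4.3 (neither $\mathcal S_-$ nor $\mathcal S_+$ can always be $\mathcal S$).** Let $n=\prod_i(m_i+1)$, and identify $\mathbb F^n$ with the functions on the grid $\prod_i\{1,\dots,m_i+1\}$. Let $A_i$ be multiplication by the $i$th coordinate. Then $\mathcal P_m(\mathbf A)$ consists of all diagonal matrices.

For $\mathcal S=\operatorname{span}\{\mathbf 1\}$, the choice $\mathcal S_-=\mathcal S$ forces $\mathcal S_+=\mathbb F^n$. For $\mathcal S=\mathbf 1^\perp$, the choice $\mathcal S_+=\mathcal S$ forces $\mathcal S_-=0$. In both cases $q_i\le1$, but the resulting gap is $\prod_i(m_i+1)-1$.

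## 5. Applications

### 5.1. Least squares with many parameters

Keep the setting of Theorem 1.1, fix $m$, and put $\Delta=\sum_im_iq_i$. Let $A$ be an invertible matrix commuting with all the $A_i$. Let $\mathcal W$ be the set of Hermitian positive definite matrices in $\mathcal P_m(\mathbf A)$. For $W\in\mathcal W$ and a subspace $\mathcal U$, define
$$x_{b,W}(\mathcal U)=\operatorname*{arg\,min}_{x\in\mathcal U}\|W^{-1/2}(b-Ax)\|_2.$$
Problem (1.1) corresponds to $d=m_1=1$, $A_1=A$ and $W=A+\omega I$. In general $\mathcal W$ has up to $\prod_i(m_i+1)$ parameters.

**Corollary 5.1.** *(i) For $W,W'\in\mathcal W$, the linear map $b\mapsto x_{b,W}(\mathcal S)-x_{b,W'}(\mathcal S)$ has rank $\operatorname{Ind}_{W^{-1}W'}(\mathcal S)\le\Delta$.*

*(ii) There are subspaces $\mathcal S_+\supseteq\mathcal S$ and $\mathcal Y$, with $\dim\mathcal S_+\le\dim\mathcal S+\Delta$ and $\dim\mathcal Y\le\Delta$, such that*
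$$x_{b,W}(\mathcal S_+)-x_{b,W'}(\mathcal S_+)\in\mathcal Y\quad\text{for all }b\in\mathbb F^n\text{ and all }W,W'\in\mathcal W.$$

*Proof.* (i) Put $U=A\mathcal S$. By the normal equations, $b\mapsto Ax_{b,W}(\mathcal S)$ is the projection onto $U$ along $(W^{-1}U)^\perp$. The projections for $W$ and $W'$ agree exactly on $U\oplus(W^{-1}U+W'^{-1}U)^\perp$. Their difference therefore has rank $\dim(W^{-1}U+W'^{-1}U)-\dim U$. Multiplying by $A^{-1}W'$ identifies this number with $\operatorname{Ind}_{W^{-1}W'}(\mathcal S)$. Theorem 1.1(i) bounds it by $\Delta$.

(ii) Take $\mathcal S_\pm$ from Theorem 1.1(ii), and put $r=b-Ax_{b,W}(\mathcal S_+)$. Then $W^{-1}r\perp A\mathcal S_+$. For $u\in\mathcal S_-$ we have $WAu=AWu\in A\mathcal S_+$, so
$$(Au)^*r=(WAu)^*W^{-1}r=0.$$
Every residual is thus orthogonal to $A\mathcal S_-$. We may take $\mathcal Y=A^{-1}\big(A\mathcal S_+\cap(A\mathcal S_-)^\perp\big)$, which has dimension $\dim\mathcal S_+-\dim\mathcal S_-$. ∎

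The enlargement in (ii) is needed. In Example 4.3, take $\mathcal S=\mathbf 1^\perp$, $A=I$ and $b=\mathbf 1$. The residuals over $\mathcal S$ are $nW\mathbf 1/(\mathbf 1^*W\mathbf 1)$, and they fill an open simplex of dimension $\prod_i(m_i+1)-1$.

### 5.2. Low-rank updates

**Corollary 5.2.** *Let $\mathbf A$ and $\mathbf B$ each be a commuting $d$-tuple, of sizes $n$ and $n'$ respectively, and let $T\in\mathbb F^{n\times n'}$. If $f(\mathbf A)$ and $f(\mathbf B)$ are defined, then*
$$\operatorname{rank}\big(f(\mathbf A)T-Tf(\mathbf B)\big)\le\sum_i\deg_i(f)\operatorname{rank}(A_iT-TB_i).$$
*In particular, when $n=n'$,*
$$\operatorname{rank}\big(f(\mathbf A)-f(\mathbf B)\big)\le\sum_i\deg_i(f)\operatorname{rank}(A_i-B_i).$$

*Proof.* The graph $\mathcal S=\{(Tx,x)\}$ is the kernel of $(u,x)\mapsto u-Tx$. Hence $\operatorname{Ind}_{A\oplus B}(\mathcal S)=\operatorname{rank}(AT-TB)$ for any $A$ and $B$. Apply Theorem 1.1(i) to the matrices $A_i\oplus B_i$. ∎

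For Hermitian tuples this gives an interlacing statement and a bound on singular values. We order singular values decreasingly and pad them with zeros.

**Corollary 5.3.** *Let $\mathbf A$ and $\mathbf B$ each be a commuting tuple of $n\times n$ Hermitian matrices, with joint eigenvalues in $\Sigma\subseteq\mathbb R^d$. Put $r_i=\operatorname{rank}(A_i-B_i)$ and $r=\sum_ir_i$.*

*(i) For real $g\in\mathcal P_m$, the numbers of joint eigenvalues of $\mathbf A$ and of $\mathbf B$ in $\{g>0\}$, counted with multiplicity, differ by at most $\sum_im_ir_i$.*

*(ii) Let $\varphi:\Sigma\to\mathbb C$. If $f$ is rational, its denominator has no zero on $\Sigma$, and $\deg_if\le k$ for all $i$, then*
$$\sigma_{kr+1}\big(\varphi(\mathbf A)-\varphi(\mathbf B)\big)\le2\sup_\Sigma|\varphi-f|.$$

*Proof.* (i) The two numbers count the positive eigenvalues of $g(\mathbf A)$ and $g(\mathbf B)$. They differ by at most $\operatorname{rank}(g(\mathbf A)-g(\mathbf B))$.

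(ii) The matrix $f(\mathbf A)-f(\mathbf B)$ has rank at most $kr$. Its spectral-norm distance from $\varphi(\mathbf A)-\varphi(\mathbf B)$ is at most $2\sup_\Sigma|\varphi-f|$. ∎

For example, let $\Sigma=[-1,1]^d$, and let $\varphi$ be holomorphic and bounded by $C$ on the product of $d$ Bernstein ellipses with parameter $\rho>1$. Its Chebyshev coefficient of index $\alpha$ is at most $2^dC\rho^{-|\alpha|}$ in modulus. Truncating the series at degree $k$ in each variable gives
$$\sigma_{kr+1}\big(\varphi(\mathbf A)-\varphi(\mathbf B)\big)\le\frac{d\,2^{d+1}C}{(1-\rho^{-1})^d}\,\rho^{-k-1}.$$
The singular values therefore decay geometrically in any number of variables.

### 5.3. Realizations of many copies

A *Givone–Roesser realization* [7] of order $(\nu_1,\dots,\nu_d)$ of a rational matrix $F$ is a representation
$$F(z)=D+C\Theta(I-K\Theta)^{-1}B,\qquad\Theta=\operatorname{diag}(z_1I_{\nu_1},\dots,z_dI_{\nu_d}),$$
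with constant matrices $K,B,C,D$. Equivalently, $y=Fu$ is determined by $w=\Theta(Kw+Bu)$ and $y=Cw+Du$.

A scalar realization of total order $\nu=\sum_i\nu_i$ has $(\nu+1)^2$ entries, and its Taylor coefficients are polynomials in them. Hence almost every $g\in\mathcal P_m$ requires $(\nu+1)^2\ge\prod_i(m_i+1)$. For $m=(1,\dots,1)$ this means $\nu\ge2^{d/2}-1$, although the degrees sum to $d$. The gap disappears asymptotically when many copies are realized together. Potechin [17] found a comparable phenomenon for Boolean branching programs.

**Theorem 5.4.** *Let $f=g/h$ be in lowest terms with $h(0)\ne0$, and put $m_i=\deg_if$. Every realization of $fI_\tau$ has $\nu_i\ge\tau m_i$ for all $i$. For each $\epsilon>0$ there are $\tau\ge1$ and a realization of $fI_\tau$ over $\mathbb F$ with $\nu_i\le(1+\epsilon)\tau m_i$ for all $i$.*

*Proof.* A realization of $fI_\tau$ gives
$$f^\tau=\det\begin{bmatrix}I-K\Theta&B\\-C\Theta&D\end{bmatrix}\Big/\det(I-K\Theta).$$
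Both determinants have degree at most $\nu_i$ in $z_i$. This proves the lower bound.

For the upper bound, first let $\mathbb F=\mathbb C$, and take $N\ge\max(1,m_1,\dots,m_d)$. Use (3.4) with the indeterminates $z_i$ in place of the $A_i$. This gives commuting polynomial matrices $\mathbf Z^\beta$ of size $N^d$ with $(\mathbf Z^\beta)^N=z^\beta I$.

Write $g=\sum_{\beta\le m}a_\beta^Nz^\beta$ and $h=\sum_{\beta\le m}b_\beta^Nz^\beta$. Form $\widehat G$ and $\widehat H$ as in (3.2), with $G_\beta=a_\beta\mathbf Z^\beta$ and $H_\beta=b_\beta\mathbf Z^\beta$. These matrices have size $\tau=t^2N^d$. As before,
$$fI_\tau=(\widehat G\widehat H^{-1})^N,$$
and $\widehat H(0)$ is invertible because its $N$th power is $h(0)I$.

We next realize $\widehat G\widehat H^{-1}$. Each column index $\ell$ has a component $\alpha\in\Lambda$. Put $J_\ell=\{i:\alpha_i\ge N-m_i\}$. By (3.4), column $\ell$ of $\widehat G$ and of $\widehat H$ involves only the monomials $z^J=\prod_{i\in J}z_i$ with $J\subseteq J_\ell$.

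Given $u$, put $v=\widehat H^{-1}u$, $y=\widehat Gv$ and $w_{\ell,J}=z^Jv_\ell$. Let the state vector $w$ collect the $w_{\ell,J}$ with $\emptyset\ne J\subseteq J_\ell$. Assign $w_{\ell,J}$ to the variable $z_i$ with $i=\max J$, so that $w_{\ell,J}=z_iw_{\ell,J\setminus\{i\}}$. With the states ordered by variable, there are constant matrices $H',G',E_1,E_2$ such that
$$u=\widehat H(0)v+H'w,\qquad y=\widehat G(0)v+G'w,\qquad w=\Theta(E_1v+E_2w).$$
Eliminating $v$ by means of the first equation yields a realization.

A given set $J$ is contained in $J_\ell$ for exactly $\tau\prod_{j\in J}(m_j/N)$ columns $\ell$. The number of states assigned to $z_i$ is therefore $\tau(m_i/N)\prod_{j<i}(1+m_j/N)$. Connecting $N$ copies in series realizes $fI_\tau$ with
$$\nu_i=\tau m_i\prod_{j<i}\Big(1+\frac{m_j}N\Big).$$
This is at most $(1+\epsilon)\tau m_i$ for large $N$.

If $\mathbb F=\mathbb R$, replace each complex entry of $K,B,C,D$ by its real $2\times2$ representation. Since $f$ is real at real points, this realizes $fI_{2\tau}$ with all orders doubled. ∎

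## 6. Open problems

(i) Can one always take $\epsilon=0$ in Theorem 5.4? How small can $\tau$ be for a given $\epsilon$? Our construction makes $\tau$ very large.

(ii) Proposition 3.3 needs only closure under commutators and $I\in\mathcal M$. Does Proposition 3.1 hold under the same hypotheses?

(iii) Our hypotheses concern exact ranks. Is there a version of Corollary 5.3(ii) for differences $A_i-B_i$ that are only close to low rank, with an additional error that grows polynomially in $k$ and $d$?

## Appendix A. Matrix roots of a sum of powers

The following identity is classical; see [5], and [1] for its role in matrix factorizations. The binomial step is Potter's theorem [18].

**Lemma A.1.** *For all $N,r\ge1$ there are $t\ge1$ and $\Gamma_1,\dots,\Gamma_r\in\mathbb C^{t\times t}$ satisfying (3.1).*

*Proof.* Let $\zeta$ be a primitive $N$th root of unity. On $\mathbb C^N$, with indices modulo $N$, put $\Omega e_j=\zeta^je_j$ and $\Pi e_j=e_{j+1}$. Then $\Omega^N=\Pi^N=I$ and $\Omega\Pi=\zeta\Pi\Omega$.

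Whenever $UV=\zeta VU$, the Gaussian binomial theorem gives
$$(U+V)^N=\sum_{j=0}^N\binom Nj_{\!\zeta}V^jU^{N-j}=U^N+V^N.$$
Indeed, for $0<j<N$ the coefficient is $\prod_{l=1}^j(1-\zeta^{N-l+1})/(1-\zeta^l)=0$.

Define matrices of linear forms by $L_1=y_1$ and $L_k=L_{k-1}\otimes\Omega+y_kI\otimes\Pi$. The two summands satisfy $UV=\zeta VU$, so $L_k^N=L_{k-1}^N\otimes I+y_k^NI$. By induction, $L_r^N=(\sum_jy_j^N)I$. Take $\Gamma_j$ to be the coefficient of $y_j$ in $L_r$. ∎

## References

[1] J. Backelin and J. Herzog, *On Ulrich-modules over hypersurface rings*, in Commutative Algebra, MSRI Publ. 15, Springer, 1989.

[2] B. Beckermann, A. Cortinovis, D. Kressner, and M. Schweitzer, *Low-rank updates of matrix functions II: Rational Krylov methods*, arXiv:2008.11501.

[3] D. S. Bernstein and C. F. Van Loan, *Rational matrix functions and rank-1 updates*, SIAM J. Matrix Anal. Appl., 22 (2000).

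[4] L. Cambier and R. Sarkar, *The index of invariance and its implications for a parameterized least squares problem*, arXiv:2008.11154.

[5] L. N. Childs, *Linearizing of n-ic forms and generalized Clifford algebras*, Linear Multilinear Algebra, 5 (1978).

[6] M. Fortin and C. Reutenauer, *Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank*, Sém. Lothar. Combin., 52 (2004).

[7] D. D. Givone and R. P. Roesser, *Multidimensional linear iterative circuits—general properties*, IEEE Trans. Comput., C-21 (1972).

[8] O. Goldreich, S. Goldwasser, E. Lehman, D. Ron, and A. Samorodnitsky, *Testing monotonicity*, Combinatorica, 20 (2000).

[9] E. Hallman and M. Gu, *LSMB: Minimizing the backward error for least-squares problems*, SIAM J. Matrix Anal. Appl., 39 (2018).

[10] D. Kazhdan and A. Polishchuk, *Almost invariant subspaces and operators*, arXiv:2107.08085.

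[11] A. Kummert, *Synthesis of two-dimensional lossless m-ports with prescribed scattering matrix*, Circuits Systems Signal Process., 8 (1989).

[12] C. Lecouvey, *Plünnecke and Kneser type theorems for dimension estimates*, arXiv:1109.0134.

[13] F. Nazarov and V. Peller, *Functions of perturbed n-tuples of commuting self-adjoint operators*, arXiv:1308.5147.

[14] G. Petridis, *New proofs of Plünnecke-type estimates for product sets in groups*, Combinatorica, 32 (2012).

[15] A. Polishchuk and J. Ryan, *Almost invariant elements in modular lattices and subspaces*, arXiv:2612.00906.

[16] A. I. Popov, *Almost invariant half-spaces of algebras of operators*, arXiv:0909.3491.

[17] A. Potechin, *A note on amortized branching program complexity*, in Proc. 32nd Computational Complexity Conference, 2017.

[18] H. S. A. Potter, *On the latent roots of quasi-commutative matrices*, Amer. Math. Monthly, 57 (1950).
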